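\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Worst-Case Price of Consistency in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy answers to a vector of queries often fall outside the domain of valid answers.
Moving them to the nearest valid point can double the error, and re-sampling can do far worse.
We show that on every closed convex domain there is a repair by post-processing whose expected loss is at most that of the difference of two independent copies of the noise.
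This holds for independent noise with sums of strictly convex, coercive coordinate losses, and for non-degenerate Gaussian noise with any coercive convex loss.
In particular, convex constraints cost the Gaussian mechanism at most a factor $\sqrt2$ in any given norm.
For the expected maximum error over $d$ answers, we prove matching lower bounds against all mechanisms that access the data through the query answer.
As $d\to\infty$ with the privacy parameters fixed, the worst convex domain costs a factor $1$ under pure differential privacy with $\ell_1$ sensitivity, and a factor $\sqrt2$ under Gaussian differential privacy with $\ell_2$ sensitivity.
The worst closed domain costs a factor $2$ under both.
\end{abstract}

\section{Introduction}\label{sc:intro}

Published statistics are expected to make sense.
Counts should be non-negative, tables should agree with their margins, and covariance matrices should be positive semidefinite.
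The noise added for differential privacy respects none of these requirements.
A mechanism is called \emph{consistent} if its output always lies in the domain $D$ of valid answers, and it is natural to ask how much accuracy must be given up to achieve this.

\begin{example}\label{eg:census}
A census office releases $d$ counts taken from overlapping tables.
It adds independent Laplace noise of scale $b$, so the largest error is about $b\log d$.
Users want the published counts to come from some non-negatively weighted population.
This confines them to a convex polyhedron $D$, which may have a very large number of facets.
\end{example}

Holohan, Antonatos, Braghin and Mac Aonghusa~\cite{HABM18} considered the two standard remedies when $D$ is an interval.
\emph{Truncation} replaces the noisy answer with the nearest valid point, and \emph{bounding} re-samples until the answer is valid.
They showed that bounding typically requires extra noise, but less than the doubling of the noise scale used in earlier work.
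On an interval, truncation is harmless.
In higher dimensions its general guarantee comes from the triangle inequality, which loses a factor of two~\cite{BCD07}.
The next two examples, verified in Appendix~\ref{a:examples}, show that the standard remedies really do lose accuracy on convex domains.
Both use Laplace noise of scale $b$ and the true answer $0$.

\begin{example}\label{eg:cone}
Let $d\ge5$ and $D=\{x: |x_i|\le x_1/\sqrt d \text{ for all } i\ge2\}$.
Bounding has expected maximum error at least $b\sqrt d/2$, even before the noise is increased to restore privacy.
Truncation to the nearest point in $\ell_2$ has expected maximum error at least $b(d-1)/(2\sqrt d)$.
\end{example}

\begin{example}\label{eg:linf}
Let $d=2n$ and $D=\{x: x_j\le \frac1{dn}\sum_{k>n}x_k\text{ for all } j\le n\}$.
Truncation to a nearest point in $\ell_\infty$ has expected maximum error at least $b(2\log d-O(1))$, however ties are broken.
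\end{example}

This paper asks whether such losses belong to the remedies or to consistency itself.
Write $Z$ for the noise and $Z'$ for an independent copy.
The triangle inequality compares the error of a consistent release with $2Z$.
We show that on convex domains it can be compared with $Z-Z'$, in two settings.

\begin{itemize}
\item For noise with independent coordinates and a sum of strictly convex, coercive coordinate losses, one explicit convex program achieves this (Theorem~\ref{th:indep}).
For Laplace noise, a variant has expected maximum error $b(\log d+O(\log\log\log d))$ on every closed convex domain (Theorem~\ref{th:laplace}).
To first order, the office in Example~\ref{eg:census} pays nothing.
\item For Gaussian noise with any positive definite covariance, the comparison holds for every coercive convex loss (Theorem~\ref{th:gauss}).
Thus convex constraints cost at most a factor $\sqrt2$ in any given norm and any dimension.
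The repair depends on the loss, and we prove its existence without giving an efficient algorithm.
\end{itemize}

We then show that, for the maximum error, no mechanism does better on the worst domain (Theorem~\ref{th:price}).
Table~\ref{tb:price} gives the resulting constants.
In particular, $\sqrt2$ is optimal, and without convexity the factor $2$ is unavoidable.

\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\hline
Privacy (sensitivity $\Delta$) & Unit & $D=\R^d$ & Worst convex $D$ & Worst closed $D$\\
\hline
$\epsilon$-DP ($\ell_1$) & $\frac\Delta\epsilon\log d$ & $1$ & $1$ & $2$\\[2pt]
$(\epsilon,d^{-\alpha})$-DP ($\ell_1$) & $\frac\Delta\epsilon\log d$ & $\min(1,\alpha)$ & $\min(1,2\alpha)$ & $2\min(1,\alpha)$\\[2pt]
$\mu$-GDP ($\ell_2$) & $\frac\Delta\mu\sqrt{2\log d}$ & $1$ & $\sqrt2$ & $2$\\[2pt]
\hline
\end{tabular}
\caption{Limiting minimax expected maximum error of consistent mechanisms, as $d\to\infty$ with $\Delta,\epsilon,\alpha,\mu>0$ fixed.}
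\label{tb:price}
\end{table}

Short proofs appear in the text.
The longer ones are outlined there and given in full in the Appendix.

\section{Preliminaries}\label{sc:prelim}

A query takes values in a public, non-empty, closed domain $D\subseteq\R^d$.
As in~\cite{HABM18}, a \emph{mechanism} is a family of random vectors $\{W_q\mid q\in D\}$ indexed by the true answer $q$.
No additive or other structure is assumed.
We write $P_q(A)=\Prob(W_q\in A)$, and call the mechanism \emph{consistent} if $P_q(D)=1$ for every $q\in D$.
A function is \emph{coercive} if it tends to $\infty$ at infinity, and $e_1,\dots,e_d$ is the standard basis.

We fix a sensitivity $\Delta>0$ and consider two notions of privacy.
Each has a \emph{reference noise} $Z$, with independent and identically distributed coordinates, for which $q+Z$ is private.

\medskip\noindent\textbf{Differential privacy.}
Given $\epsilon>0$ and $0\le\delta\le\frac12$, a mechanism is $(\epsilon,\delta)$-DP if
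$$P_q(A)\le e^\epsilon P_{q'}(A)+\delta$$
for all Borel $A$ and all $q,q'\in D$ with $\|q-q'\|_1\le\Delta$.
Put $b=\Delta/\epsilon$ and $c=2\delta/(e^\epsilon-1)$.
The reference noise is symmetric, with
\begin{equation}\label{eq:noise}
\Prob(|Z_i|>t)=\big((1+c)e^{-t/b}-c\big)_+,\qquad t\ge0.
\end{equation}
For $\delta=0$ this is the Laplace distribution $\Lap(0,b)$.
For $\delta>0$ it is the compactly supported Laplace noise of Geng et al.~\cite{GDGK20}.
Appendix~\ref{a:privacy} checks its privacy for vector queries.

\medskip\noindent\textbf{Gaussian differential privacy}~\cite{DRS22}\textbf{.}
Let $\Phi$ be the standard normal distribution function.
Given $\mu>0$, a mechanism is $\mu$-GDP if
$$\Phi^{-1}(P_q(A))\le\Phi^{-1}(P_{q'}(A))+\mu$$
for all Borel $A$ and all $q,q'\in D$ with $\|q-q'\|_2\le\Delta$.
The reference noise is $N(0,\sigma^2I)$ with $\sigma=\Delta/\mu$.

\medskip
Every mechanism that we construct has the form $W_q=g(q+Z)$ for a data-independent map $g:\R^d\to D$.
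It is therefore consistent, and it inherits the privacy of $q+Z$ with no change to the noise.

\section{Penalised Truncation}\label{sc:indep}

In this section $D$ is closed and convex, and $Z$ is any noise with independent coordinates.

\begin{definition}[Penalised Truncation]\label{df:trunc}
Let $\phi_1,\dots,\phi_d:\R\to[0,\infty)$ be strictly convex and coercive.
The \emph{penalised truncation} of $y\in\R^d$ and its \emph{residual} are
$$g(y)=\argmin_{x\in D}\sum_{i=1}^d\phi_i(y_i-x_i),\qquad r(y)=y-g(y).$$
\end{definition}

\noindent\textbf{Remark 1:} The minimiser exists and is unique. The objective is jointly continuous, and is coercive in $x$ locally uniformly in $y$, so $g$ is continuous.

\smallskip\noindent\textbf{Remark 2:} On an interval, with an even penalty, $g$ is ordinary truncation. In higher dimensions the choice of penalty matters.

\subsection{Preliminary Results}

A change in $y_i$ may move the other coordinates of $g(y)$ a long way.
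Its effect on coordinate $i$, however, is controlled.

\begin{lemma}\label{lm:mono}
When the other coordinates of $y$ are held fixed, both $g_i(y)$ and $r_i(y)$ are non-decreasing functions of $y_i$.
\end{lemma}

\begin{proof}[Proof outline]
If $g_i$ increased by more than $y_i$ did, we could slide the two minimisers towards each other without increasing the sum of their objectives.
This contradicts uniqueness.
See Appendix~\ref{a:mono}.
\end{proof}

The second ingredient is a classical rearrangement inequality~\cite{Lor53}.

\begin{lemma}\label{lm:rearr}
Let $U,U'$ be independent real random variables with the same law.
If $\rho$ is non-decreasing and $\psi\ge0$ is convex, then $\E\psi(U-\rho(U))\le\E\psi(U'-\rho(U))$.
\end{lemma}

\begin{proof}
The numbers $U-\rho(U)$ and $U'-\rho(U')$ lie between $U'-\rho(U)$ and $U-\rho(U')$, and the two pairs have the same sum.
By convexity,
$$\psi(U-\rho(U))+\psi(U'-\rho(U'))\le\psi(U'-\rho(U))+\psi(U-\rho(U')).$$
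Now take expectations.
\end{proof}

\subsection{Main Results}

We choose as penalty the target loss, smoothed by the noise.

\begin{theorem}\label{th:indep}
Let $D$ be closed and convex, and let $Z_1,\dots,Z_d$ be independent.
Let $\psi_1,\dots,\psi_d:\R\to[0,\infty)$ be strictly convex and coercive, and suppose that
$$\phi_i(t)=\E\psi_i(Z_i-t)$$
is finite for all $i$ and $t$.
Then penalised truncation with these penalties satisfies, for every $q\in D$,
\begin{equation}\label{eq:indep}
\E\sum_{i=1}^d\psi_i\big(g_i(q+Z)-q_i\big)\le\E\sum_{i=1}^d\psi_i(Z_i-Z_i'),
\end{equation}
where $Z'$ is an independent copy of $Z$.
\end{theorem}

\begin{proof}
Each $\phi_i$ is strictly convex, and is coercive by Fatou's lemma, so $g$ is well defined.
Let $Y=q+Z$, and note that $g_i(Y)-q_i=Z_i-r_i(Y)$.
Condition on $(Z_j)_{j\ne i}$.
By Lemma~\ref{lm:mono}, $r_i(Y)$ is then a non-decreasing function of $Z_i$.
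Lemma~\ref{lm:rearr} gives
$$\E\psi_i(Z_i-r_i(Y))\le\E\psi_i(Z_i'-r_i(Y))=\E\phi_i(r_i(Y)).$$
Since $q$ is feasible in Definition~\ref{df:trunc}, we have $\sum_i\phi_i(r_i(Y))\le\sum_i\phi_i(Z_i)$.
Finally, $\E\phi_i(Z_i)=\E\psi_i(Z_i-Z_i')$.
\end{proof}

\begin{example}\label{eg:cosh}
Take $Z_i\sim\Lap(0,b)$ and $\psi_i(t)=\cosh(\lambda t)$, with $0<\lambda<1/b$.
Then $\phi_i=\psi_i/(1-\lambda^2b^2)$, so the mechanism minimises $\sum_i\cosh(\lambda(y_i-x_i))$ over $D$.
By \eqref{eq:indep} and Jensen's inequality,
$$\E\|g(q+Z)-q\|_\infty\le\frac1\lambda\log\frac{2d}{(1-\lambda^2b^2)^2}.$$
For $d\ge3$ and $\lambda b=1-1/\log d$, this is $b(\log d+2\log\log d+O(1))$.
\end{example}

For Laplace noise we can do better with a single penalty that does not depend on $d$.
Let $f$ be the continuous odd function that is linear on $[0,3]$ and equals $e^t/(t\log^2t)$ for $t\ge3$.
It is strictly increasing.
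Let $\phi^*(t)=\int_0^tf$.

\begin{theorem}\label{th:laplace}
Let $D$ be closed and convex, let $Z_1,\dots,Z_d$ be independent $\Lap(0,b)$ variables, and use the penalties $\phi_i(t)=\phi^*(t/b)$.
There is an absolute constant $C$ such that, for all $q\in D$ and $t\ge0$,
$$\frac1d\sum_{i=1}^d\Prob\big(|g_i(q+Z)-q_i|>bt\big)\le Ce^{-t}\log^2(3+t),$$
and
$$\E\|g(q+Z)-q\|_\infty\le b\big(\log d+2\log\log(3+\log d)+C\big).$$
\end{theorem}

\begin{proof}[Proof outline]
By Lemma~\ref{lm:mono}, the error in coordinate $i$ is at most $|Z_i|+|\beta_i|$, where $\beta_i$ is the residual obtained after setting $Z_i$ to zero.
The two terms are independent.
The optimality condition for $g$ shows that the $\beta_i$ have, on average, almost the Laplace tail.
See Appendix~\ref{a:laplace}.
\end{proof}

\noindent\textbf{Discussion:}
Unconstrained Laplace noise has tail $e^{-t}$, so arbitrary convex constraints change the average tail by at most a factor $O(\log^2(3+t))$.
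The average over coordinates is essential, since consistency is known to force an error of order $b\log d$ on some individual coordinate~\cite{BV18,Abo21}.

\section{Gaussian Noise and General Losses}\label{sc:gauss}

The argument above treats one coordinate at a time.
It says nothing about correlated noise, about matrix norms, or about the largest error among queries derived from the noisy measurements.
For Gaussian noise, all of these can be handled.
The idea is to choose a repair whose residual has exactly the distribution of the noise.

\subsection{Preliminary Results}

In this subsection $Z\sim N(0,I)$, and Lipschitz constants are Euclidean.
Let $X$ take values in a finite set $F\subset\R^d$, independently of $Z$, and put $Y=X+Z$.
The \emph{Brenier map} $T$ is the gradient of a convex function for which $T(Y)\sim N(0,I)$.
It exists and is unique almost everywhere~\cite{Bre91}, and we use its continuous version.

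\begin{lemma}\label{lm:transport}
The map $g(y)=y-T(y)$ is continuously differentiable and $1$-Lipschitz, and it takes all of its values in $\conv F$.
\end{lemma}

\begin{proof}[Proof outline]
Caffarelli's contraction theorem gives $0\prec J\preceq I$ for the Jacobian $J$ of $T$, and hence the Lipschitz bound.
For the range, observe that $g(Y)-X=Z-T(Y)$ is a difference of two standard Gaussian vectors.
Integrating by parts in each of them produces the matrix $2I-J-J^{-1}\preceq0$.
Its sign prevents $g$ from leaving any half-space that contains $F$.
See Appendix~\ref{a:transport}.
\end{proof}

We also need a known form of Gaussian concentration, which goes back to an argument of Maurey (see~\cite{Pis86}).
A proof is included in Appendix~\ref{a:maurey}.

\begin{lemma}\label{lm:maurey}
If $h:\R^d\to\R^d$ is continuously differentiable and $1$-Lipschitz, and $\Psi:\R^d\to[0,\infty)$ is convex, then $\E\Psi(h(Z))\le\E\Psi(\E h(Z)+Z)$.
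\end{lemma}

\subsection{Main Result}

\begin{theorem}\label{th:gauss}
Let $D$ be closed and convex, let $Z\sim N(0,\Sigma)$ with $\Sigma$ positive definite, and let $\Psi:\R^d\to[0,\infty)$ be convex and coercive.
There is a continuous map $g:\R^d\to D$, depending only on $D$, $\Sigma$ and $\Psi$, such that
\begin{equation}\label{eq:gauss}
\E\Psi\big(g(q+Z)-q\big)\le\E\Psi(\sqrt2\,Z)\qquad\text{for every }q\in D.
\end{equation}
In particular, for each norm there is such a map with $\sup_{q\in D}\E\|g(q+Z)-q\|\le\sqrt2\,\E\|Z\|$.
\end{theorem}

\begin{proof}[Proof outline]
Suppose first that the true answer $X$ is random, and use the map of Lemma~\ref{lm:transport}.
By Lemma~\ref{lm:maurey}, the fluctuation of the error given $X$ costs one Gaussian vector.
The conditional mean of the error is $-\E[T(Y)\mid X]$, which by Jensen's inequality costs a second, independent one.
A minimax argument then removes the prior.
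See Appendix~\ref{a:gauss}.
\end{proof}

\noindent\textbf{Discussion:}
The triangle inequality says that consistency costs no more than quadrupling the variance.
Theorem~\ref{th:gauss} says that on convex domains doubling it is enough.
If $\Psi\ge0$ is convex but not coercive, we may apply the theorem to $\Psi+\eta\|\cdot\|_2^2$ and obtain \eqref{eq:gauss} up to an arbitrarily small additive term.
This covers $\Psi(x)=\|Mx\|$, where $M$ reconstructs an arbitrary linear workload from the measurements.

\section{Calculating the Price of Consistency}\label{sc:price}

Fix one of the privacy notions of Section~\ref{sc:prelim}.

\begin{definition}[Minimax Error]
Let
$$R(D)=\inf_W\,\sup_{q\in D}\E\|W_q-q\|_\infty,$$
where the infimum is over all private, consistent mechanisms on $D$.
Put $R_{\rm free}=R(\R^d)$.
Let $R_{\rm cvx}$ be the supremum of $R(D)$ over closed convex $D\subseteq\R^d$, and let $R_{\rm all}$ be its supremum over closed $D\subseteq\R^d$.
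\end{definition}

All three quantities are governed by the quantiles of the reference noise.
Define $a(u)$, for $u\ge0$, by $\Prob(|Z_1|>a(u))=e^{-u}$.
In our two cases,
$$a(u)=b\log\frac{1+c}{e^{-u}+c}\qquad\text{and}\qquad a(u)=-\sigma\,\Phi^{-1}\big(\tfrac12e^{-u}\big).$$
The tail of $|Z_1|$ is log-concave, so $a$ is increasing and concave, with $a(0)=0$.
Hence $a$ is subadditive, and $a(tu)\le t\,a(u)$ for $t\ge1$.
For $p\ge0$ we also put
$$\tau(p)=a\Big(\max\Big\{0,\log\frac1{2p}\Big\}\Big),\qquad \tau(0)=\lim_{u\to\infty}a(u).$$

The lower bounds all rest on the following lemma.
It says that two events, each rare at one end of a short segment, cannot cover much at its midpoint.

\begin{lemma}\label{lm:mid}
Let $q^\pm=q\pm k\Delta e_i$, where $k$ is a positive integer and the segment $[q^-,q^+]$ lies in $D$.
Suppose that a private mechanism has $P_{q^+}(A^+)\le p$ and $P_{q^-}(A^-)\le p$.
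If $0<\gamma<1$ and $k\Delta<\tau(p)-a(\log\frac1\gamma)$, then $P_q(A^+\cup A^-)<\gamma$.
\end{lemma}

\begin{proof}
Let $v,v'\in D$ differ by $\pm\Delta e_i$.
We claim that $\tau(P_{v'}(A))\le\tau(P_v(A))+\Delta$.
For GDP this follows from $\tau(p)=\sigma(-\Phi^{-1}(p))_+$.
For DP it follows on rewriting the definition as $2P_v(A)+c\le e^\epsilon(2P_{v'}(A)+c)$.

If the conclusion fails, then one of the events, say $A^+$, has $P_q(A^+)\ge\gamma/2$.
Applying the claim $k$ times gives $\tau(p)\le\tau(P_{q^+}(A^+))\le a(\log\frac1\gamma)+k\Delta$, a contradiction.
\end{proof}

\begin{theorem}[Price of Consistency]\label{th:price}
Let $d\ge3$, $L=\log d$, $s=a(1)+\Delta$ and $\kappa=2+a(L)/s$.
Under either privacy notion of Section~\ref{sc:prelim},
\begin{align*}
R_{\rm free}&=a(L)+O(s\log\kappa),\\
R_{\rm cvx}&=2a(L/2)+O(s\log\kappa),\\
R_{\rm all}&=2a(L)+O(s\log\kappa),
\end{align*}
where the implied constants are absolute.
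\end{theorem}

\begin{proof}[Proof outline]
The upper bounds come from the reference noise itself, from Theorem~\ref{th:indep}, and from the triangle inequality, respectively.
For the lower bounds we apply Lemma~\ref{lm:mid} to $\R^d$, to a simplex $\{x\ge0:\sum_ix_i\le n\}$, and to the union of the edges of a cube.
In each case an averaging argument supplies the two rare events.
See Appendix~\ref{a:price}.
\end{proof}

\begin{corollary}\label{co:table}
The limits in Table~\ref{tb:price} hold.
The constant $\sqrt2$ in Theorem~\ref{th:gauss} cannot be replaced by a smaller absolute constant.
\end{corollary}

\begin{proof}
With the parameters fixed, $s\log\kappa=O(\log\log d)$.
The three rows have $a(u)=bu$, $a(u)=b\min(u,\alpha L)+O(1)$ and $a(u)\sim\sigma\sqrt{2u}$, respectively.
A constant $C_0<\sqrt2$ in Theorem~\ref{th:gauss}, applied to the $\ell_\infty$ norm, would give $R_{\rm cvx}\le C_0\sigma\sqrt{2L}\,(1+o(1))$ under GDP.
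This contradicts the third row.
\end{proof}

\noindent\textbf{Discussion:}
The convex lower bound uses only answers in $\Delta\mathbb Z^d$ and neighbours that differ in one coordinate.
With $\Delta=1$ it therefore applies to histograms of at most $n$ records, for a suitable $n$, under addition or removal of a record.
To first order, non-negativity and a bound on the total already cost as much as any system of convex constraints.

\section{Related Work}\label{sc:related}

Truncation and bounding on the line were compared by Liu~\cite{Liu16}, and the privacy of bounding was analysed in~\cite{HABM18,CSS19}.
Gong and Meng~\cite{GM20} studied conditioning on multivariate constraints.
These papers analyse particular remedies, whereas Theorem~\ref{th:price} optimises over mechanisms.

Barak et al.~\cite{BCD07} obtained consistent marginals by an $\ell_\infty$ fit to noisy measurements, losing a factor of two through the triangle inequality.
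To our knowledge, that factor was the best available guarantee for arbitrary convex domains, both for the maximum error and for general norms.
Least squares post-processing~\cite{HRM10,NTZ13} never increases the Euclidean error, so for the squared Euclidean loss our bounds are not tight.
That least squares can behave poorly on a general convex set is also known in statistics~\cite{Cha14}.

The closest lower bounds are those of Balcer and Vadhan~\cite{BV18} and Abowd et al.~\cite{Abo21}.
They show, up to constant factors, that sparse or non-negative releases force a large \emph{per-query} error.
Our simplex argument starts from their observation that few empty cells can be reported as large.
We combine it with a second rare event, at the other end of a segment, to obtain the exact leading constant for the maximum error.

Section~\ref{sc:gauss} relies on Caffarelli's contraction theorem~\cite{Caf00}.
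Its application to Gaussian mixtures is due to Valdimarsson~\cite{Val07} (see also~\cite{CP22}), so the Lipschitz part of Lemma~\ref{lm:transport} is not new.
Optimal transport has been used to construct denoisers whose output matches the distribution of the signal~\cite{JIS25}.
Gozlan and Juillet~\cite{GJ20} obtain $1$-Lipschitz maps by minimising a quadratic cost under a convex order constraint.
We instead match the residual to the noise, which is what controls losses other than the quadratic one.

\section{Conclusion}

For the expected maximum error on the worst domain, we have determined the price of consistency to first order under pure, approximate and Gaussian differential privacy.
The factor of two from the triangle inequality is necessary for general domains.
For convex domains it falls to $1$ under pure privacy, where one convex program attains it.
Under Gaussian privacy it falls to $\sqrt2$, and this upper bound holds in every norm and dimension.

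Our benchmark throughout is the unconstrained mechanism, and we do not claim optimality on each individual domain.
We also leave open whether the map of Theorem~\ref{th:gauss} can be computed efficiently, and whether the iterated logarithm in Theorem~\ref{th:laplace} can be removed.

\appendix
\section{Appendix}

\subsection{Proofs for Examples~\ref{eg:cone} and~\ref{eg:linf}}\label{a:examples}

Both domains are cones, so we may take $b=1$.

In Example~\ref{eg:cone}, the first coordinate of the bounded mechanism has density proportional to $e^{-t}(1-e^{-t/\sqrt d})^{d-1}$ on $t\ge0$.
On $(0,\sqrt d]$ its logarithmic derivative is at least $-1+(d-1)/((e-1)\sqrt d)$, which is positive for $d\ge5$.
The density is thus increasing there, and its mean is at least $\sqrt d/2$.

The first coordinate of the $\ell_2$ projection minimises $(t-Z_1)^2+\sum_{i\ge2}(|Z_i|-t/\sqrt d)_+^2$ over $t\ge0$.
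The derivative at the minimiser is non-negative, so
$$t-Z_1\ge\frac1{\sqrt d}\sum_{i\ge2}\Big(|Z_i|-\frac t{\sqrt d}\Big)_+\ge\frac1{\sqrt d}\sum_{i\ge2}|Z_i|-t.$$
Taking expectations gives $\E t\ge(d-1)/(2\sqrt d)$.

In Example~\ref{eg:linf}, let $M=\max_{j\le n}Z_j$ and $\bar Z=\frac1n\sum_{k>n}Z_k$.
The domain contains a point within $\ell_\infty$ distance $\rho\ge0$ of $Z$ exactly when $M-\rho\le(\bar Z+\rho)/d$.
The least such $\rho$ is $(M-\bar Z/d)_+/(1+1/d)$, and every nearest point has $x_k=Z_k+\rho$ for all $k>n$.
The expected error is therefore at least $\E\rho+\E\max_{k>n}Z_k\ge(1+\frac d{d+1})\E M$.
Since $\E M=\log d-O(1)$, the claim follows. \qed

\subsection{Privacy of the Noise \eqref{eq:noise}}\label{a:privacy}

Let $v=q-q'$ with $\|v\|_1\le\Delta$.
On the intersection of their supports, the densities of $q+Z$ and $q'+Z$ have ratio at most $e^{\|v\|_1/b}\le e^\epsilon$.
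This settles the case $\delta=0$.
If $\delta>0$, each $Z_i$ is supported on $[-B,B]$, where $B=b\log(1+1/c)\ge\Delta$.
The probability that $q+Z$ lies outside the support of $q'+Z$ is at most
$$\sum_i\Prob(Z_i>B-|v_i|)=\frac c2\sum_i\big(e^{|v_i|/b}-1\big)\le\frac c2(e^\epsilon-1)=\delta.$$
Hence $q+Z$ is $(\epsilon,\delta)$-DP. \qed

\subsection{Proof of Lemma~\ref{lm:mono}}\label{a:mono}

Let $y'=y+te_i$ with $t>0$, and put $x=g(y)$ and $x'=g(y')$.
The two objectives are
$$G(z)=\phi_i(y_i-z_i)+H(z),\qquad G'(z)=\phi_i(y_i'-z_i)+H(z),$$
with the same convex function $H(z)=\sum_{j\ne i}\phi_j(y_j-z_j)$.

Adding $G(x)\le G(x')$ and $G'(x')\le G'(x)$ gives
$$\phi_i(y_i-x_i)+\phi_i(y_i'-x_i')\le\phi_i(y_i-x_i')+\phi_i(y_i'-x_i).$$
If $x_i'<x_i$, then the two arguments on the right lie strictly between those on the left and have the same sum.
This contradicts strict convexity, so $g_i$ is non-decreasing.

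Now suppose that $r_i(y')<r_i(y)$, that is, $x_i'-x_i>t$.
Put $\theta=t/(x_i'-x_i)\in(0,1)$, and consider the points
$$u=\theta x+(1-\theta)x',\qquad u'=(1-\theta)x+\theta x'$$
of $D$.
They satisfy $y_i-u_i=y_i'-x_i'$ and $y_i'-u_i'=y_i-x_i$.
By convexity, $H(u)+H(u')\le H(x)+H(x')$.
Hence $G(u)+G'(u')\le G(x)+G'(x')$, and so $u$ minimises $G$ over $D$.
Since $u\ne x$, this contradicts uniqueness. \qed

\subsection{Proof of Theorem~\ref{th:laplace}}\label{a:laplace}

By scaling, take $b=1$.
Let $Y=q+Z$, $r_i=r_i(Y)$ and $\xi_i=f(r_i)(r_i-Z_i)$.
The derivative of the objective at $g(Y)$, in the feasible direction $q-g(Y)=r-Z$, is non-negative.
That is, $\sum_i\xi_i\le0$.
By convexity, $\phi^*(Z_i)\ge\phi^*(r_i)-\xi_i\ge-\xi_i$, so $(\xi_i)_+\le\xi_i+\phi^*(Z_i)$.
Summing and taking expectations,
\begin{equation}\label{eq:xi}
\sum_i\E(\xi_i)_+\le d\,\E\phi^*(Z_1)=d\int_0^\infty f(t)e^{-t}\,dt=C_1d,
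\end{equation}
where $C_1<\infty$ because $1/(t\log^2t)$ is integrable at infinity.

Let $\beta_i=r_i(Y-Z_ie_i)$, which is independent of $Z_i$.
Let $w(t)=e^t/\log^2(3+t)$ for $t\ge0$, and note that $(\log w)'\ge1-2/(3\log3)>\frac13$.
Suppose that $|\beta_i|\ge3$.
With conditional probability $(1-e^{-1})/2$, the variable $Z_i$ has the sign of $\beta_i$ and $|Z_i|\le1$.
In that case Lemma~\ref{lm:mono} shows that $r_i$ has the same sign and that $|r_i|\ge|\beta_i|$, so
$$\xi_i\ge f(|\beta_i|)(|\beta_i|-1)\ge\tfrac23w(|\beta_i|).$$
As $w$ is bounded on $[0,3]$, it follows from \eqref{eq:xi} that $\sum_i\E w(|\beta_i|)\le C_2d$.

By Lemma~\ref{lm:mono}, $g_i$ is $1$-Lipschitz in $y_i$, so $|g_i(Y)-q_i|\le|\beta_i|+|Z_i|$.
Therefore
$$\Prob(|g_i(Y)-q_i|>t)\le\E\min\big\{1,e^{|\beta_i|-t}\big\}\le\frac{\E w(|\beta_i|)}{w(t)}.$$
The last step uses that $w(t)$ is increasing and $e^{-t}w(t)$ is decreasing.
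Summing over $i$ proves the first claim.

For any $t_0\ge0$, a union bound now gives
$$\E\|g(Y)-q\|_\infty\le t_0+C_2d\int_{t_0}^\infty\frac{dt}{w(t)}\le t_0+\frac{3C_2d}{w(t_0)}.$$
With $t_0=\log d+2\log\log(3+\log d)$, the ratio $d/w(t_0)=\log^2(3+t_0)/\log^2(3+\log d)$ is bounded. \qed

\subsection{Proof of Lemma~\ref{lm:transport}}\label{a:transport}

We use two published results about the Brenier map $T$ from a smooth positive density $e^{-V}$ on $\R^d$ to $N(0,I)$.
\begin{enumerate}
\item[(i)] $T$ is a continuously differentiable diffeomorphism of $\R^d$ onto $\R^d$~\cite[Corollary~5]{CF19}.
\item[(ii)] If $\nabla^2V\preceq I$, then $T$ is $1$-Lipschitz (\cite{Caf00}, stated in this form in~\cite[Theorem~1]{CP22}).
\end{enumerate}
The density $e^{-V}$ of $Y$ is smooth and positive, and direct differentiation gives $\nabla^2V(y)=I-\Cov(X\mid Y=y)\preceq I$.
The Jacobian $J$ of $T$ is the Hessian of a convex function, so (i) and (ii) show that it is symmetric with $0\prec J\preceq I$.
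The Jacobian of $g$ is $I-J$, and so $g$ is $1$-Lipschitz.

Now let $v$ be a unit vector and $m$ a real number with $\langle v,x\rangle\le m$ for all $x\in F$.
Put $\ell(y)=\langle v,g(y)\rangle-m$.
It suffices to show that $\ell\le0$.
Choose a bounded, non-decreasing function $\chi$, with bounded continuous derivative, that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$.
Below, $\ell$ and $J$ are evaluated at $Y$.

The derivative of $\ell$ in the direction $v$ is $1-v^\top Jv$.
Gaussian integration by parts in $Z$, conditionally on $X$, gives
\begin{equation}\label{eq:ibp1}
\E\big[\chi(\ell)\langle v,Z\rangle\big]=\E\big[\chi'(\ell)(1-v^\top Jv)\big].
\end{equation}
The vector $G=T(Y)$ is also standard Gaussian, and $\ell=\langle v,T^{-1}(G)-G\rangle-m$.
As a function of $G$, this has derivative $v^\top J^{-1}v-1\ge0$ in the direction $v$.
So $\chi(\ell)$ is bounded, continuously differentiable and non-decreasing on every line parallel to $v$.
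Integrating by parts on each line, and using Tonelli's theorem, we obtain
\begin{equation}\label{eq:ibp2}
\E\big[\chi(\ell)\langle v,G\rangle\big]=\E\big[\chi'(\ell)(v^\top J^{-1}v-1)\big].
\end{equation}
Since $Z-G=g(Y)-X$, we have $\langle v,Z-G\rangle\ge\ell$.
Subtracting \eqref{eq:ibp2} from \eqref{eq:ibp1} therefore gives
$$\E[\chi(\ell)\,\ell]\le\E\big[\chi'(\ell)\,v^\top(2I-J-J^{-1})v\big]\le0,$$
because $J+J^{-1}\succeq2I$.
The integrand on the left is non-negative, and is positive where $\ell>0$.
Hence $\ell(Y)\le0$ almost surely.
As $\ell$ is continuous and $Y$ has a positive density, $\ell\le0$ everywhere. \qed

\subsection{Proof of Lemma~\ref{lm:maurey}}\label{a:maurey}

Let $B$ and $B'$ be independent standard Brownian motions in $\R^d$.
It\^o's formula for the martingale $\E[h(B_1)\mid B_t]$ gives
$$h(B_1)=\E h(Z)+\int_0^1A_t\,dB_t,$$
where $A_t$ is the conditional expectation, given $B_t$, of the Jacobian of $h$ at $B_1$.
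In particular, $A_tA_t^\top\preceq I$.
Let $N=\int_0^1(I-A_tA_t^\top)^{1/2}\,dB_t'$.
By L\'evy's characterisation, $\int_0^1A_t\,dB_t+N\sim N(0,I)$.
Also $\E[N\mid B]=0$.
Jensen's inequality, conditionally on $B$, gives
$$\E\Psi(h(B_1))\le\E\Psi(h(B_1)+N)=\E\Psi(\E h(Z)+Z).\qquad\qed$$

\subsection{Proof of Theorem~\ref{th:gauss}}\label{a:gauss}

After a linear change of variables we may assume that $\Sigma=I$.
Put $K=\E\Psi(\sqrt2Z)$.
We may assume that $K<\infty$, since otherwise any constant map will do.
Write $\mathcal R(g,q)=\E\Psi(g(q+Z)-q)$.
For a finite set $F\subseteq D$, let $\mathcal L_F$ be the convex set of $1$-Lipschitz maps from $\R^d$ to $\conv F$.

\emph{Step 1: a prior on $F$.}
Let $X$ have any law $\pi$ on $F$, and let $g\in\mathcal L_F$ be given by Lemma~\ref{lm:transport}.
Since $g(Y)-X=Z-T(Y)$ and $Z$ is independent of $X$,
$$\E[g(Y)-X\mid X]=-\E[T(Y)\mid X].$$
Let $Z'\sim N(0,I)$ be independent of $(X,Z)$.
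We apply Lemma~\ref{lm:maurey} to $z\mapsto g(X+z)-X$, conditionally on $X$, and then Jensen's inequality:
\begin{equation}\label{eq:bayes}
\sum_{q\in F}\pi(q)\mathcal R(g,q)\le\E\Psi\big(Z'-\E[T(Y)\mid X]\big)\le\E\Psi\big(Z'-T(Y)\big)=K.
\end{equation}
The equality holds because $Z'$ and $T(Y)$ are independent standard Gaussian vectors.

\emph{Step 2: every point of $F$.}
Let $U$ be the set of $t\in\R^F$ for which some $g\in\mathcal L_F$ has $\mathcal R(g,q)\le t_q$ for all $q\in F$.
This set is non-empty and upward closed.
It is convex because $\mathcal R$ is convex in $g$, and it is closed by the Arzel\`a--Ascoli theorem and Fatou's lemma.
If $(K,\dots,K)\notin U$, there is a non-zero $\pi\in\R^F$ with $\sum_q\pi(q)t_q>K\sum_q\pi(q)$ for all $t\in U$.
Upward closure forces $\pi\ge0$, so we may normalise $\pi$ to a probability vector.
This contradicts \eqref{eq:bayes}.
Hence some $g_F\in\mathcal L_F$ has $\mathcal R(g_F,q)\le K$ for all $q\in F$.

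\emph{Step 3: every point of $D$.}
Choose non-empty finite sets $F_1\subseteq F_2\subseteq\cdots$ whose union is dense in $D$.
Write $g_n=g_{F_n}$, and fix $q_1\in F_1$.
By the Lipschitz property,
$$K\ge\mathcal R(g_n,q_1)\ge\Prob(\|Z\|_2\le1)\,\inf\big\{\Psi(u):\|u\|_2\ge\|g_n(q_1)-q_1\|_2-1\big\}.$$
Since $\Psi$ is coercive, the sequence $g_n(q_1)$ is bounded.
A subsequence of $(g_n)$ therefore converges locally uniformly to a $1$-Lipschitz map $g$, which takes values in the closed set $D$.
Given $q\in D$, choose $q_n\in F_n$ with $q_n\to q$.
Along the subsequence, $g_n(q_n+Z)-q_n\to g(q+Z)-q$.
Fatou's lemma gives $\mathcal R(g,q)\le K$. \qed

\subsection{Proof of Theorem~\ref{th:price}}\label{a:price}

\subsubsection*{Upper bounds}

We can write $|Z_i|=a(E_i)$, where the $E_i$ are independent standard exponential variables.
Since $\E\max_iE_i\le L+1$, concavity gives
$$R_{\rm free}\le\E\|Z\|_\infty\le a(L+1)\le a(L)+s.$$
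For closed $D$, release a measurably chosen $\ell_\infty$-nearest point of $D$ to $q+Z$.
Its error is at most $2\|Z\|_\infty$, so $R_{\rm all}\le2a(L)+2s$.

For closed convex $D$, put $u=L+\log L$ and $\rho=2a(u/2)$.
Apply Theorem~\ref{th:indep} with $\psi_i(t)=(|t|-\rho)_++\eta t^2$.
Since $\|x\|_\infty\le\rho+\sum_i\psi_i(x_i)$, letting $\eta\downarrow0$ gives
$$R(D)\le\rho+d\,\E\big(|Z_1-Z_1'|-\rho\big)_+.$$
By concavity, $|Z_1-Z_1'|\le2a(S/2)$, where $S$ is a sum of two independent standard exponential variables.
Also $(2a(S/2)-\rho)_+\le\frac\rho u(S-u)_+$, and $\E(S-u)_+=(2+u)e^{-u}=(2+u)/(dL)$.
Using $\rho/u\le2a(L/2)/L$ and $2+u\le3L$, we obtain
$$R(D)\le\frac\rho u\Big(u+\frac{2+u}L\Big)\le2a(L/2)+2a(L)\,\frac{\log L+3}L.$$
Let $t=\max\{1,a(L)/s\}$, so that $1\le t\le\min\{L,\kappa\}$.
The function $(\log x+3)/x$ decreases on $[1,\infty)$.
The last term is therefore at most $2s(\log t+3)=O(s\log\kappa)$.

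\subsubsection*{Lower bounds}

Put $\gamma=1/\kappa$ and $\lambda=a(\log(8/\gamma))$.
Then
\begin{equation}\label{eq:small}
\lambda\le s\log(8\kappa)=O(s\log\kappa),\qquad\gamma\,a(L)\le s.
\end{equation}
We use one of two choices of parameters:
$$(p,A)=\Big(\frac2d,\ a(L)\Big)\qquad\text{or}\qquad(p,A)=\Big(\frac4{\gamma\sqrt d},\ a(L/2)\Big).$$
In both cases subadditivity gives $\tau(p)\ge A-\lambda$.
If $A\le2\lambda+\Delta$, then $A=O(s\log\kappa)$ and the claimed lower bound is trivial.
Otherwise, let $k\ge1$ be the largest integer with $k\Delta<A-2\lambda$.
Then $k\Delta<\tau(p)-a(\log\frac1\gamma)$, as Lemma~\ref{lm:mid} requires.
By \eqref{eq:small},
\begin{equation}\label{eq:k}
(1-\gamma)k\Delta\ge(1-\gamma)^2k\Delta\ge A-O(s\log\kappa).
\end{equation}
In each case below, fix any private, consistent mechanism on the given domain.

\medskip\noindent\emph{No constraints.}
Use the first choice of $(p,A)$, and let $D=\R^d$ and $h=k\Delta$.
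For each $v$, the $2d$ events
$$B^\pm_{v,i}=\big\{x:\pm(x_i-v_i)\ge h,\ |x_j-v_j|<h\text{ for all }j\ne i\big\}$$
are disjoint.
Given $q$ and $i$, put $q^\pm=q\pm he_i$, $A^+=B^-_{q^+,i}$ and $A^-=B^+_{q^-,i}$.
Sum $P_{q^+}(A^+)+P_{q^-}(A^-)$ over all $q\in\{\Delta,2\Delta,\dots,N\Delta\}^d$ and all $i$.
Grouping the terms by the point $v=q^\pm$ shows that the total is at most $(N+2k)^d$, which is at most $2N^d$ for large $N$.
So some pair $(q,i)$ has $P_{q^+}(A^+)+P_{q^-}(A^-)\le2/d$.

Every $x$ with $\|x-q\|_\infty<h$ lies in $A^+\cup A^-$.
By Lemma~\ref{lm:mid}, $\E\|W_q-q\|_\infty\ge(1-\gamma)h$.
Now \eqref{eq:k} gives $R_{\rm free}\ge a(L)-O(s\log\kappa)$.

\medskip\noindent\emph{A convex domain.}
Use the second choice of $(p,A)$.
Let $h=2k\Delta$, $m=\lfloor\sqrt d\rfloor$ and
$$D=\Big\{x\in\R^d:x\ge0,\ \sum_jx_j\le mh\Big\}.$$
Choose uniformly at random a set $I$ of $m-1$ coordinates and a coordinate $i\notin I$.
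Put $q^-=h\sum_{j\in I}e_j$ and $q^+=q^-+he_i$, and let
$$A^-=\{x:x_i\ge\gamma h\},\qquad A^+=\{x:x_i<\gamma h,\ x_j\ge\gamma h\text{ for all }j\in I\}.$$
A point of $D$ has at most $m/\gamma$ coordinates of size at least $\gamma h$.
Conditioning on $I$, which fixes $q^-$, shows that the average of $P_{q^-}(A^-)$ is at most $m/(\gamma(d-m+1))$.
Conditioning on $I\cup\{i\}$ fixes $q^+$, and the $m$ possible events $A^+$ are then disjoint.
So the average of $P_{q^+}(A^+)$ is at most $1/m$.
Since $\sqrt d/2\le m\le\sqrt d$ and $d-m+1\ge d/2$, some choice of $(I,i)$ has
$$P_{q^-}(A^-)+P_{q^+}(A^+)\le\frac2{\gamma\sqrt d}+\frac2{\sqrt d}\le p.$$

Let $q$ be the midpoint of $q^-$ and $q^+$.
If $\|x-q\|_\infty\le(1-\gamma)h$, then $x_j\ge\gamma h$ for all $j\in I$, and so $x\in A^+\cup A^-$.
By Lemma~\ref{lm:mid}, $\E\|W_q-q\|_\infty\ge(1-\gamma)^2h$.
Now \eqref{eq:k} gives $R_{\rm cvx}\ge2a(L/2)-O(s\log\kappa)$.

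\medskip\noindent\emph{A non-convex domain.}
Use the first choice of $(p,A)$, and let $h=2k\Delta$.
Let $D$ be the union of the edges of $[0,h]^d$, that is, the set of its points with at most one coordinate outside $\{0,h\}$.
For a vertex $v$, let
$$B_{v,i}=\big\{x\in D:x_i\ne v_i,\ |x_j-v_j|<h\text{ for all }j\ne i\big\}.$$
A point of $B_{v,i}\cap B_{v,j}$, with $i\ne j$, would have two coordinates outside $\{0,h\}$.
These events are therefore disjoint for fixed $v$, and $\sum_{v,i}P_v(B_{v,i})\le2^d$.
The cube has $d2^{d-1}$ edges.
So some edge $[q^-,q^+]$, in some direction $i$, has $P_{q^+}(A^+)+P_{q^-}(A^-)\le2/d$, where $A^\pm=B_{q^\pm,i}$.

Let $q$ be the midpoint of this edge.
Any $x\in D$ with $\|x-q\|_\infty<h$ lies in $A^+\cup A^-$, because $x_i$ cannot equal both $0$ and $h$.
By Lemma~\ref{lm:mid}, $\E\|W_q-q\|_\infty\ge(1-\gamma)h$.
Now \eqref{eq:k} gives $R_{\rm all}\ge2a(L)-O(s\log\kappa)$. \qed

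\end{document}
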